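# Tangencies with the Simes line and lower bounds for predicting the Benjamini–Hochberg false discovery proportion under a factor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ one-sided tests in a Gaussian factor model, Kluger and Owen proved a $\sqrt m$ central limit theorem for the Benjamini–Hochberg false discovery proportion (FDP), conditionally on the latent factor. It needs the limiting $p$-value distribution to cross the Simes line cleanly. We show that this crossing, when there is one, is transversal for almost every factor value, at every level, provided the noise variances stay away from zero. The exceptional values still limit what the factor can predict. Suppose that the noise is independent, the nonnull proportion is fixed, and the loadings stay away from zero and converge quickly in distribution. If the limiting rejection threshold vanishes at some factor value, then every predictor of the FDP based on the factor has mean squared error at least of order $m^{-1/2}$, rather than $m^{-1}$. For the number of false discoveries divided by $m$, this order is exact at almost every level, on large balls of factor values. Finally, for every $n$ we construct a two-factor model in which the mean squared error is at least of order $m^{-1/n}$.

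## 1. Introduction

The Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg, 1995) is designed to keep the mean of the false discovery proportion (FDP) small. With correlated test statistics, the FDP of a single study can be far from that mean. Kluger and Owen (2024), hereafter KO, explain such bursts with a factor model. Given the latent factor $W=w$, they show that the FDP among $m$ tests is asymptotically Gaussian, with a mean that depends on $w$ and a variance of order $1/m$. Their theorem extends central limit theorems (CLTs) of Neuvial (2008) for independent statistics and complements those of Delattre and Roquain (2016) for weakly correlated ones.

It is tempting to conclude that the factor accounts for all but $O(1/m)$ of the variance of the FDP. Our concern is how far the conditional CLT can be pushed in this direction. The obstacle is that the limiting distribution function of the $p$-values can be tangent to the Simes line. Near a tangency, the noise decides whether BH makes no discoveries or a great many.

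The closest earlier work on tangencies is by Finner, Dickhaus and Roters (2007). Their general theory assumes that tangencies have probability zero. They locate them for equicorrelated Gaussian nulls with nonnull $p$-values equal to zero, and observe that the limiting threshold can jump. KO exclude a mere touching of the line by their Condition 4, and in their Section 3 they expect, without proof, that it has probability zero. Conditional limits of this kind underlie the recent counterexamples to false discovery rate control of Dobriban (2026) and Lei (2026). The general limit theorems for two-sided tests in Lei (2026, Theorem 2.8) and Sun (2026, Theorem 2) also assume a proper crossing almost everywhere. The criticality studied by Chi (2007) is a different phenomenon, concerning the slope at the origin.

Working in the one-sided model of KO, we make the following contributions.

1. We prove that the crossing is transversal for almost every $w$ at which it exists, at every level $q$. This confirms what KO expected.
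2. We show that, if the limiting threshold vanishes for some $w$, the factor leaves the outcome of BH undecided with probability at least of order $m^{-1/2}$.
3. We bound the prediction error on bounded sets of factor values. For the number of false discoveries divided by $m$, it is $O(m^{-1/2})$ at almost every level, and polynomially small at every level.
4. For each $n$, each $q\le1/2$ and each large enough effect size, we construct a two-factor model in which the outcome is close to a fair coin toss with probability of order $m^{-1/n}$. Thus no polynomial rate is valid for all models.
5. We give examples that satisfy all seven conditions of KO at some $w$, but have a slower rate and a non-Gaussian limit there.

Point 1 needs only that the noise variances stay away from zero and that the limits defining the crossing exist. Points 2 and 3 assume Condition B below: independent noise, a fixed nonnull proportion, and loadings that stay away from zero and converge quickly in distribution. The examples in points 4 and 5 satisfy that condition too.

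For almost every $q$, point 1 follows from Sard's theorem. The difficulty lies in a prescribed $q$, and point 4 shows that a tangency can then persist to any finite order as $w$ moves. Our proof is global. It uses a wave equation satisfied by the conditional distribution function, in which the rejection cutoff plays the role of time. This equation is classical for mixtures of Mehler kernels; see Bakry and Huet (2008).

Section 2 gives the setup and Section 3 states the theorems. Section 4 gives corollaries and Section 5 is a discussion. The proofs are in Sections S.1–S.3.

## 2. Setup and definitions

### 2.1. Two-group mixture model with factors

The test statistics are
$$X_{mi}=\mu H_{mi}+L_{mi}\cdot W+\varepsilon_{mi},\qquad 1\le i\le m.$$
Here $\mu>0$, the $H_{mi}$ are independent $\mathrm{Bern}(\pi_1^{(m)})$ indicators of the nonnulls, and $W\sim\mathcal N(0,I_k)$. The loadings $L_{mi}\in\mathbb R^k$ are fixed. The noise is a centered Gaussian vector with $\mathrm{var}(\varepsilon_{mi})=1-\|L_{mi}\|^2$. The indicators, factor and noise are independent.

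Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. BH at level $q\in(0,1)$, applied to the $p$-values $\bar\Phi(X_{mi})$, makes $R_m$ discoveries, of which $V_m$ are false. Put $\mathrm{FDP}_m=V_m/\max(R_m,1)$, and define the false positive ratio $\mathrm{FPR}_m=V_m/m$.

We work on the scale of the statistics. Let
$$\hat F_j(z)=\frac1m\#\{i:H_{mi}=j,\ X_{mi}\ge z\},\qquad \hat G=\hat F_0+\hat F_1.$$
BH rejects when $X_{mi}\ge\hat z$, where $\hat z=\bar\Phi^{-1}(qR_m/m)$. If $R_m>0$, then $\hat z$ is the smallest $z$ with $\hat G(z)\ge\bar\Phi(z)/q$, and equality holds there. If $R_m=0$, there is no such $z$ and $\hat z=\infty$.

### 2.2. Definitions and conditions

Let $\nu_m$ be the empirical distribution of the loadings, and let $s_l=(1-\|l\|^2)^{1/2}$.

**Condition A.** $S_L\equiv\sup_{m,i}\|L_{mi}\|^2<1$, $\nu_m\to\nu$ weakly, and $\pi_1^{(m)}\to\pi_1\in[0,1]$.

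Write $\pi_0=1-\pi_1$ and
$$F(z,w)=\int\bar\Phi\Big(\frac{z-l\cdot w}{s_l}\Big)\nu(dl),\qquad F_j(z,w)=\pi_jF(z-j\mu,w),\qquad G=F_0+F_1.$$
The gap to the Simes line, and its first zero, are
$$D(z,w)=G(z,w)-\bar\Phi(z)/q,\qquad z_*(w)=\inf\{z:D(z,w)\ge0\}.$$
The *Simes point* of KO is $\tau_*=\bar\Phi(z_*)$. Both $z_*$ and $\hat z$ are at least $z_q\equiv\bar\Phi^{-1}(q)$. The candidate limits of the FPR and the FDP are
$$\theta_R(w)=F_0(z_*,w),\qquad \theta_P(w)=qF_0(z_*,w)/\tau_*,$$
both taken to be zero when $\tau_*=0$.

If $\tau_*(w)>0$, then $D_z(z_*,w)\ge0$. We call the crossing *transversal* if this inequality is strict. The asymptotic variances of KO involve division by $c_G=D_z(z_*,w)/\varphi(z_*)$, so their theorems need transversality.

**Condition B.** Condition A holds, and:

1. the $\varepsilon_{mi}$, $1\le i\le m$, are independent;
2. $\pi_1^{(m)}=\pi_1\in(0,1)$ and $\rho\equiv\inf_{m,i}\|L_{mi}\|^2>0$;
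3. replacing $\nu$ by $\nu_m$ changes $F(z,w)$ by $o(m^{-1/2})$, uniformly in $z$ and in bounded sets of $w$.

KO number their conditions as follows: (1) $S_L<1$; (2) mixing of the noise; (3) existence of $F_0,F_1$; (4) $\tau_*$ is positive and is an isolated crossing with a change of sign; (5) convergence of covariances; (6) differentiability at $\tau_*$; (7) convergence to $F_0,F_1$ at rate $o(m^{-1/2})$. Wherever $\tau_*>0$, Condition B implies all of these except (4).

**Definition 2.1.** For $\delta>0$, the *undecided set* is
$$U_m(\delta)=\big\{w:\ \Pr(R_m=0\mid W=w)\ge\tfrac14,\ \ \Pr(V_m\ge\delta m\mid W=w)\ge\tfrac14\big\}.$$

Let $T_m$ be either $\mathrm{FDP}_m$ or $\mathrm{FPR}_m$. Then $T_m=0$ on the first event in this definition, and $T_m\ge\delta$ on the second. So for every predictor $f_m$ and Borel set $B$,
$$\Pr\big(|T_m-f_m(W)|\ge\delta/2,\ W\in B\big)\ge\tfrac14\Pr\big(W\in U_m(\delta)\cap B\big).\tag{1}$$

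## 3. Statement of the theorems

**Theorem 3.1.** *Under Condition A, for every $q\in(0,1)$, the crossing is transversal at almost every $w$ with $\tau_*(w)>0$.*

The next theorem shows that the exceptional null set still matters.

**Theorem 3.2.** *Suppose that Condition B holds and that $\tau_*(w)=0$ for some $w$. Then there are a ball $B$ and constants $c,\delta>0$ such that, for all large $m$,*
$$\Pr\big(W\in U_m(\delta)\cap B\big)\ge c\,m^{-1/2}.$$

**Theorem 3.3.** *Suppose that Condition B holds. For every $q$ and every ball $B$ there is a $\kappa\in(0,1/2]$ such that*
$$\mathbb E\big[|\mathrm{FPR}_m-\theta_R(W)|;\,W\in B\big]=O(m^{-\kappa}),$$
$$\mathbb E\big[|\mathrm{FDP}_m-\theta_P(W)|;\,W\in B\big]=O(m^{-\kappa}+m^{-a})$$
*for every $a<\rho/(1-\rho)$. For a given model and almost every $q$, one can take $\kappa=1/2$ for all $B$.*

Our main construction shows that $\kappa$ has no positive lower bound.

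**Theorem 3.4.** *Let $q\in(0,1/2]$, $\pi_1\in(0,1)$ and $\mu>2\max\{1,\bar\Phi^{-1}(q\pi_1)\}$. For every integer $n\ge3$ there are a two-factor model satisfying Condition B, a point $w_0$ and a $\delta>0$ such that*
$$\Pr(R_m=0\mid W=w)\to\tfrac12\quad\text{and}\quad\Pr(V_m\ge\delta m\mid W=w)\to\tfrac12$$
*uniformly over $\|w-w_0\|\le m^{-1/(2n)}$. Consequently, for $T_m=\mathrm{FDP}_m$ or $\mathrm{FPR}_m$, some $c>0$ and all large $m$,*
$$\inf_f\mathbb E\big(T_m-f(W)\big)^2\ge c\,m^{-1/n}.$$

The last theorem shows that the conditions of KO do not imply transversality at every $w$.

**Theorem 3.5.** *Let $q,\pi_1,\mu$ be as in Theorem 3.4, and let $j\ge3$ be odd. There are a two-factor model satisfying Condition B and a point $w_0$ at which Conditions 1–7 of KO hold, such that given $W=w_0$,*
$$m^{1/(2j)}\big(\mathrm{FDP}_m-\theta_P(w_0)\big)\xrightarrow{d}c\,\mathrm{sign}(Z)|Z|^{1/j},$$
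*where $c>0$ and $Z\sim\mathcal N(0,1)$.*

## 4. Corollaries for the conditional CLT

In their Section S.3, KO infer $c_G>0$ from their Condition 4. By Theorem 3.5 this inference can fail. The first corollary repairs it for almost every $w$ and removes two hypotheses.

**Corollary 4.1.** *Suppose that $S_L<1$. For almost every $w$, if Conditions 2, 3, 5 and 7 of KO hold at $w$ and $\tau_*(w)>0$, then the $\sqrt m$ CLTs for $\mathrm{FDP}_m$ and $\mathrm{FPR}_m$ in their Theorems 3.1 and 3.2 hold given $W=w$.*

*Proof.* By compactness, Condition A holds along a subsequence. Wherever Condition 3 of KO holds, their limits are the $F_0,F_1$ of this subsequence. These are smooth, which gives Condition 6. By Theorem 3.1, off a null set we have $c_G>0$, and hence Condition 4. ∎

**Corollary 4.2** (Equicorrelated statistics). *Let $k=1$ and $L_{mi}=\sqrt\rho$ with $0<\rho<1$. Let the noise be independent and $\pi_1\in(0,1)$ be fixed. For every $q$ there is a $c>0$ such that*
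$$\mathbb E\,\mathrm{var}(\mathrm{FDP}_m\mid W)\ge c\,m^{-1/2}$$
*for large $m$. For almost every $q$ and every large enough $B=[-b,b]$, the quantity $\mathbb E[\mathrm{var}(\mathrm{FPR}_m\mid W);W\in B]$ has exact order $m^{-1/2}$. The same holds for the FDP if $\rho>1/3$.*

*Proof.* We have $D(z,0)<0$ for all $z$ beyond some $z_1$. Since $G$ increases in $w$, this also holds for $w\le0$. As $w\to-\infty$, $G(\cdot,w)\to0$ uniformly on $[z_q,z_1]$, so $\tau_*(w)=0$ eventually. Apply Theorems 3.2 and 3.3 with (1). ∎

## 5. Discussion

The conditional CLT is correct at almost every factor value with a positive Simes point, but its variance cannot in general be averaged over the factor. Under the hypotheses of Theorem 3.2, some bursts are triggered by the noise. They contribute far more variance than $1/m$, and knowing $W$ exactly does not help to predict them.

The examples of Theorem 3.4 are tuned to the level $q$, as Theorem 3.3 shows they must be. Their loadings have norm close to one, and $\delta$ may be small. They show what a general theorem can assert, and we do not suggest that they are typical of data. We do not know whether one factor suffices for Theorem 3.4. We also do not know whether Theorem 3.1 holds for two-sided tests, where the right side of (3) below need not have one sign.

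## S.1. Background needed for the proofs

We use three standard facts. Constants $c,C>0$ may change between appearances, and they never depend on $m$.

**(F1)** A real analytic function on a connected open set either vanishes identically or has a Lebesgue null zero set.

**(F2)** If $g$ is continuous and subanalytic on a compact subanalytic subset of $\mathbb R^d$, and its zero set $N$ is null, then $\mathrm{Leb}\{|g|\le h\}=O(h^b)$ as $h\to0$, for some $b>0$.

To see this, suppose that $N$ is nonempty. Łojasiewicz's inequality gives $|g|\ge c\,\mathrm{dist}(\cdot,N)^{1/b}$ for some $b>0$. By uniformization, $N$ is an analytic image of a compact manifold of dimension less than $d$, so its $h$-neighborhood has volume $O(h)$. These two results are Theorems 6.4 and 0.1 of Bierstone and Milman (1988).

**(F3)** For a triangular array with independent entries in each row and uniformly bounded densities, the centered empirical process is asymptotically equicontinuous in probability on compact intervals. This is a special case of Theorem 2.11.9 of van der Vaart and Wellner (1996).

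## S.2. Proofs of Theorems 3.1, 3.2 and 3.3

### S.2.1. Proof of Theorem 3.1

Since $S_L<1$, the function $D$ is real analytic on $\mathbb R^{1+k}$. Let $f=-F_z>0$, and define
$$\mathcal L=\partial_z^2+z\partial_z-(\Delta_w-w\cdot\nabla_w).\tag{2}$$
Put $y=(z-l\cdot w)/s_l$. Applied to $\bar\Phi(y)$, the operator $\partial_z^2-\Delta_w$ gives $y\varphi(y)$, and $z\partial_z+w\cdot\nabla_w$ gives $-y\varphi(y)$. Hence $\mathcal LF=0$, and the case $l=0$ gives $\mathcal L\bar\Phi(z)=0$. Accounting for the shift by $\mu$,
$$\mathcal LD=-\pi_1\mu f(z-\mu,w).\tag{3}$$

Suppose that the set $E$ of $w$ with $z_*<\infty$ and $D_z(z_*,w)=0$ is not null.

**Finding a surface of tangencies.** No function $D(\cdot,w)$ vanishes identically, because its limit at $-\infty$ is $1-1/q$. So for $w\in E$, the zero $z_*(w)$ has a finite order $j\ge2$. By the implicit function theorem, the sets $\{\partial_z^{j-1}D=0,\ \partial_z^jD\ne0\}$ are covered by countably many graphs of analytic functions on open balls. One such function, $\zeta:U\to\mathbb R$, equals $z_*$ on a subset of $E$ that is not null. By (F1),
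$$D(\zeta(w),w)=D_z(\zeta(w),w)=0\qquad\text{for all }w\in U.\tag{4}$$
Differentiating (4) gives $\nabla_wD=0$ and $\Delta_wD=D_{zz}\|\nabla\zeta\|^2$ on the graph. There, (3) becomes
$$D_{zz}\,\big(1-\|\nabla\zeta\|^2\big)=-\pi_1\mu f(\zeta-\mu,w).\tag{5}$$

**Extending the surface when $\pi_1>0$.** By (5), $D_{zz}$ never vanishes on the graph. At a point where $\zeta=z_*$ we have $D_{zz}\le0$, since $D<0$ to the left of $z_*$. Therefore, on the whole graph,
$$\|\nabla\zeta\|<1\quad\text{and}\quad D_{zz}\le-\pi_1\mu f(\zeta-\mu,w).\tag{6}$$

Take the largest ball concentric with $U$ to which $\zeta$ extends analytically. Then (4), (5) and (6) hold on that ball. Suppose that its radius is finite. Being Lipschitz, $\zeta$ extends continuously to the closed ball. On the resulting compact graph, $D_z=0$, and $D_{zz}<0$ by (6). In a thin tube around this graph, the equation $D_z=0$ therefore has a unique solution $z$ for each $w$ in a slightly larger ball, and the solution is analytic. This contradicts maximality. So (4) holds on all of $\mathbb R^k$.

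**A contradiction when $\pi_1>0$.** Let $\beta=\bar\Phi/\varphi$, which is decreasing and satisfies $\beta'=z\beta-1$. Define
$$J(w)=\int_{\zeta(w)}^\infty\beta(z)D(z,w)\,dz.$$
The function $D$ and its derivatives have Gaussian decay as $z\to\infty$, locally uniformly in $w$. Since $D$ and $\nabla_wD$ vanish on the graph, we can differentiate $J$ twice without boundary terms. Also,
$$\beta(D_{zz}+zD_z)=\partial_z(\beta D_z+D),$$
which integrates to zero over $(\zeta(w),\infty)$ by (4). Thus (3) gives
$$\Delta J-w\cdot\nabla J=\pi_1\mu\int_{\zeta(w)}^\infty\beta(z)f(z-\mu,w)\,dz>0.$$
So the vector field $e^{-\|w\|^2/2}\nabla J$ has positive divergence everywhere. Its flux through a centered sphere is positive and increases with the radius.

On the other hand, (4) forces $\zeta\ge z_q$, and
$$\int\|\nabla_wD\|\,dz\le\int\|l\|\,\nu(dl)\le1.$$
Hence $\|\nabla J\|\le\beta(z_q)$, and the flux tends to zero. This is a contradiction.

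**A contradiction when $\pi_1=0$.** Near the graph write $D=(z-\zeta)^jh$, where $j\ge2$ and $h$ is analytic and not identically zero on the graph. The coefficient of $(z-\zeta)^{j-2}$ in $\mathcal LD=0$ is $j(j-1)(1-\|\nabla\zeta\|^2)h$. So $\|\nabla\zeta\|\equiv1$.

A gradient curve of $\zeta$ then has acceleration $\frac12\nabla\|\nabla\zeta\|^2=0$. It follows that the graph contains a segment of a line $(z+t,w+te)$ with $\|e\|=1$. By (F1), $D$ vanishes on the entire line. But $D<0$ once $z+t<z_q$. ∎

### S.2.2. Helpful results under Condition B

Fix a closed ball $B$ and $0<a<\rho/(1-\rho)$. Probabilities in this subsection are conditional on $W=w$, and the bounds are uniform in $w\in B$. Let
$$S_m=\sum_{j=0}^1\sup_z|\hat F_j(z)-F_j(z,w)|.$$
Symmetrization, Doob's maximal inequality and part 3 of Condition B give
$$\mathbb ES_m^2\le C/m.\tag{7}$$

**Lemma S.1.** *There is a $z_1>z_q+1$ such that $D(z,w)\le-\bar\Phi(z)/2$ for $z\ge z_1-1$, and*
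$$\Pr(z_1\le\hat z<\infty)=O(m^{-a}),\qquad\mathbb E[R_m;\,\hat z\ge z_1]=O(1).$$
*There is also a $\delta>0$ such that $\Pr(\hat z\le z_1,\ V_m<\delta m)\to0$.*

*Proof.* For $z\ge\mu+\|w\|$, both $G(z,w)$ and $\mathbb E\hat G(z)$ are at most $\bar\Phi\big((z-\mu-\|w\|)/\sqrt{1-\rho}\big)$. So both are at most $C_0\bar\Phi(z)^{1+a}$ for all $z$ and some $C_0$. Choose $z_1>z_q+1$ with $eC_0\bar\Phi(z_1-1)^a\le1/2$. This gives the bound on $D$.

If $R_m=j$, then at least $j$ of the $p$-values are at most $jq/m$. For $0<jq/m\le\bar\Phi(z_1)$, independence gives
$$\Pr(R_m=j)\le\frac{\big(mC_0(jq/m)^{1+a}\big)^j}{j!}\le\big(eC_0(jq/m)^a\big)^j\le2^{-j}\min\{1,C(j/m)^a\}.$$
Summing over $j$ gives the two displayed bounds.

Finally, $\hat z\le z_1$ implies $V_m/m\ge F_0(z_1,w)-S_m$. Take $\delta=\frac12\min_{w\in B}F_0(z_1,w)$ and use (7). ∎

From now on, $I=[z_q,z_1]$.

### S.2.3. Proof of Theorem 3.2

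Let $\tau_*(w_-)=0$. Since $\rho>0$, there is a unit vector $e$ with $\nu\{l\cdot e>0\}>0$. Choose $z_+$ with $\bar\Phi(z_+)/q<\nu\{l\cdot e>0\}$. Then $D(z_+,w_+)>0$ when $w_+$ is a large multiple of $e$.

Let $B$ contain $w_-$ and $w_+$ in its interior, and put $p_m(w)=\Pr(R_m>0\mid W=w)$. For $w$ near $w_-$ we have $D\le-c$ on $I$, so $p_m\to0$ uniformly there by (7) and Lemma S.1. For $w$ near $w_+$ we have $D(z_+,w)\ge c$, so $p_m\to1$ uniformly there.

We now compare nearby factor values, as in Le Cam's two-point method. The Kullback–Leibler divergence between the conditional laws of the data at $w$ and $w'$ is at most
$$\frac{mS_L\|w-w'\|^2}{2(1-S_L)}.$$
By Pinsker's inequality, $p_m$ is $C\sqrt m$-Lipschitz. Hence, for large $m$, every small translate of the segment $[w_-,w_+]$ meets $\{1/3\le p_m\le2/3\}$ in length at least $c\,m^{-1/2}$. By Fubini's theorem, the part of this set in $B$ has volume, and so Gaussian measure, at least $c\,m^{-1/2}$. By Lemma S.1, that part lies in $U_m(\delta)$ for large $m$. ∎

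### S.2.4. Proof of Theorem 3.3

On $I\times B$ define
$$D^*(z,w)=\max_{z_q\le y\le z}D(y,w),\qquad A(h)=\mathrm{Leb}\{|D^*|\le h\}.$$

**Reducing to a volume bound.** Let $\tilde z=\min(\hat z,z_1)$ and $\bar z=\min(z_*,z_1)$. By Lemma S.1, either $z_*<z_1-1$ or $z_*=\infty$. Consider the errors $|\mathrm{FPR}_m-\theta_R|$ and $|\mathrm{FDP}_m-\theta_P|$ in three cases.

- If $\hat z<z_1$ and $z_*<z_1$, both errors are at most $C(|\tilde z-\bar z|+S_m)$. This is because $F_0$ and $F_0/\bar\Phi$ are Lipschitz on $I$.
- If exactly one of $\hat z,z_*$ is below $z_1$, then $|\tilde z-\bar z|\ge1$ or $S_m\ge\bar\Phi(z_1)/2$. The same bound follows.
- If neither is below $z_1$, the errors are at most $R_m/m$ and $1\{R_m>0\}$. By Lemma S.1 this case contributes $O(1/m)$ and $O(m^{-a})$ respectively.

If $\tilde z<z<\bar z$, then $-S_m\le D^*(z,w)<0$. If $\bar z<z<\tilde z$, then $0\le D^*(z,w)\le S_m$. By (7) and Chebyshev's inequality,
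$$\mathbb E\big[|\tilde z-\bar z|;W\in B\big]\le C\iint_{I\times B}\min\Big\{1,\frac1{m(D^*)^2}\Big\}\,dz\,dw\le C\sum_{j\ge0}4^{-j}A(2^jm^{-1/2}).$$
It therefore suffices to show that $A(h)\le Ch^{2\kappa}$.

**Every level.** The function $D^*$ is continuous. It is subanalytic, being a maximum of an analytic function over a compact semialgebraic family of intervals. If $\tau_*(w)=0$, then $D^*(\cdot,w)$ has no zero. If the crossing is transversal, its only zero is $z_*$. By Theorem 3.1, the zero set of $D^*$ is null, and (F2) applies.

**Almost every level.** Let $Q(z,w)=\sup_{y\le z}G(y,w)/\bar\Phi(y)$, which does not depend on $q$. On $I\times B$, the bound $|D^*|\le h$ implies $|Q-1/q|\le h/\bar\Phi(z_1)$. For each integer $N$, the monotone function
$$t\mapsto\mathrm{Leb}\big\{(z,w)\in[-N,N]^{1+k}:Q(z,w)\le t\big\}$$
has a finite derivative almost everywhere. For almost every $q$, this holds at $t=1/q$ for all $N$. Then $A(h)=O(h)$. ∎

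## S.3. Constructions for Theorems 3.4 and 3.5

Let $k=2$. Fix $z_0\ge1$ with $\bar\Phi(z_0)<q\pi_1$ and $\mu>2z_0$, and put
$$r=\mu+3,\quad w_0=(r,0),\quad x_0=(z_0,w_0),\quad y_0=z_0,\quad y_1=z_0-\mu,\quad g=\varphi(z_0)/q.$$
Write $G^\sigma$ for the function $G$ computed from a signed measure $\sigma$ in place of $\nu$.

We first build a model without noise whose tangency persists to second order in $w$. We then remove the higher Taylor coefficients with small atoms near the unit circle, and finally restore the noise.

### S.3.1. A model without noise

When $\|l\|=1$, interpret the integrand in $F$ as $1\{l\cdot w\ge z\}$. Let $\eta$ be a smooth probability density with compact support in $(-r,r)$. It determines a measure on the unit circle, symmetric about the horizontal axis, under which $l\cdot w_0$ has density $\eta$. The corresponding $F$ is smooth for $w$ near $w_0$. It satisfies $F_{zz}=\Delta_wF$, since each indicator does so as a distribution.

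To *shrink by $s$* is to push the measure forward under $l\mapsto\sqrt{1-s^2}\,l$. This replaces $F$ by $\mathbb EF(z-sZ,\sqrt{1-s^2}\,w)$. As $s\to0$, that function converges to $F$ with all derivatives, uniformly for $z\in\mathbb R$ and $w$ near $w_0$.

We call $(-\mu-2,-\mu-1)$ the *reservoir*. Mass of $\eta$ placed there contributes nothing to $G$ for $z\ge0$ and $w$ near $w_0$.

**Lemma S.2.** *Let $\psi(z)$ be either $-K(z-z_0)^2/2$ with $K>0$, or $(z-z_0)^j$ with $j\ge3$ odd. Let $g_0\in(0,g)$ and $b_0\in\mathbb R$. There is a density $\eta$, positive at $y_0$, at $y_1$ and on the reservoir, such that:*

1. *$\pi_0\eta(y_0)=g_0$, $\pi_0\eta'(y_0)=b_0$ and $F_0(x_0)<G(x_0)/2$;*
2. *$D(z,w_0)=\psi(z)$ near $z_0$;*
3. *$D(z,w_0)<0$ for $z<z_0$, and in the quadratic case also for $z>z_0$.*

*Proof.* Let $T=\bar\Phi(z_0)/q<\pi_1$. Put $\Gamma=\bar\Phi/q+\psi$ on $[z_0-h,z_0+h]$. Take $h<1/4$ so small that $T/2<\Gamma<\pi_1$ and $-\Gamma'>(g+g_0)/2$ there.

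Choose a smooth bump $\eta_0\ge0$ inside this interval, with the required value and slope at $z_0$ and with $\pi_0\eta_0\le(g+g_0)/2$. Make it so narrow that its mass $a_0$ is less than both $T/2$ and $\bar\Phi(z_0+\mu+1)/q$.

Extend $\Gamma$ to a smooth nonincreasing function that equals a constant less than $\pi_1$ on $(-\infty,z_0-2h]$ and equals $\pi_1a_0$ on $[z_0+2h,\infty)$. We can keep $\Gamma<\bar\Phi/q$ to the left of $z_0$. In the quadratic case we can also do so on $(z_0,z_0+\mu+1]$. Define
$$\eta_1(y)=\big(-\Gamma'(y+\mu)-\pi_0\eta_0(y+\mu)\big)/\pi_1\ge0.$$
The mass of $\eta_0+\eta_1$ is at most $\Gamma(-\infty)/\pi_1<1$. Place the remaining mass smoothly on the reservoir to obtain $\eta$.

For $z\ge0$,
$$G(z,w_0)=\Gamma(z)-\pi_1\int_{-\infty}^{z-\mu}\eta_0.$$
This is at most $\Gamma$, equals $\Gamma$ for $z\le z_0+1$, and vanishes for $z\ge z_0+\mu+1$. For $z<0$ we have $\bar\Phi(z)/q>1$. Finally, $F_0(x_0)\le a_0<T/2$. ∎

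Let $e_1,\dots,e_4$ be the four unit vectors with $e\cdot w_0\in\{y_0,y_1\}$. Define
$$u_i(z,w)=(z-z_0)-e_i\cdot(w-w_0).$$

**Lemma S.3.** *There is a measure $\nu_0$ from the quadratic case of Lemma S.2 whose gap function satisfies*
$$D_0(x)=-\tfrac K2\big(z-z_0-p\cdot(w-w_0)\big)^2+O(\|x-x_0\|^3),\qquad x=(z,w),$$
*with $\|p\|<1$. On the plane $\Pi=\{z-z_0=p\cdot(w-w_0)\}$, no two of $u_1,\dots,u_4$ are proportional.*

*Proof.* Write $g_j=\pi_j\eta(y_j)$ and $b_j=\pi_j\eta'(y_j)$. Lemma S.2 lets us choose $g_0$, $b_0$ and $K$, and it then gives
$$g_0+g_1=g,\qquad b_0+b_1=K-z_0g.$$
Choose $g_0=g(1-z_0/\mu)$, so that $g_0y_0+g_1y_1=0$.

At $z=z_0+\xi$ and $w=(r(1+\omega),0)$, we have $F_j=\pi_j\int_{(y_j+\xi)/(1+\omega)}^\infty\eta$. Expanding, $D_0$ has no constant or linear term in $(\xi,\omega)$, and its quadratic part is
$$g\xi\omega-\tfrac12z_0g\,\xi^2-\tfrac12\sum_jb_j(\xi-y_j\omega)^2.$$
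This equals $-\frac K2(\xi-P\omega)^2$ provided that
$$\sum_jb_jy_j=KP-g\quad\text{and}\quad\sum_jb_jy_j^2=KP^2.\tag{8}$$

Given $P\in[0,z_0]$, set $K=z_0g/(1-P^2/r^2)$, so that $b_0+b_1=KP^2/r^2$. Choose $b_0$ to satisfy the first equation in (8). Since $y_j^2=(2z_0-\mu)y_j+z_0(\mu-z_0)$, the second equation becomes
$$P^2+(\mu-2z_0)\Big(P-\frac{1-P^2/r^2}{z_0}\Big)-z_0(\mu-z_0)\frac{P^2}{r^2}=0.$$
The left side is negative at $P=0$. At $P=z_0$ it equals
$$\Big(1-\frac{z_0^2}{r^2}\Big)\Big(z_0(\mu-z_0)-\frac{\mu-2z_0}{z_0}\Big)>0.$$
Take a root $P\in(0,z_0)$, and put $p=(P/r,0)$.

It remains to treat the coordinate $w_2$. Derivatives of odd order in $w_2$ vanish at $x_0$ by symmetry. The wave equation gives
$$\partial_{w_2}^2D_0(x_0)=G_{zz}-G_{w_1w_1}=-(b_0+b_1)+KP^2/r^2=0.$$
This proves the expansion.

On $\Pi$ we have $u_i=(p-e_i)\cdot(w-w_0)$. So we must check that $p$ is on no chord joining two of the $e_i$. These four points are $(c_j,\pm d_j)$, with $c_j=y_j/r$ and $d_j=(1-c_j^2)^{1/2}$. Their chords meet the horizontal axis only at $c_0$, at $c_1$ and at $(c_0d_1+c_1d_0)/(d_0+d_1)$. The last two are negative because $c_1<-c_0$, whereas $0<P/r<c_0$. ∎

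### S.3.2. Adjusting higher derivatives with positive measures

**Lemma S.4.** *Let $3\le d\le n$. There are $d+1$ polynomials, vanishing to order $d$ at $x_0$, whose terms of degree $d$ restrict to a basis of the degree $d$ forms on $\Pi$. For each such polynomial $P$ and all small $s>0$, there are finitely supported positive measures $\sigma_s^\pm$ on the open unit disc such that, as $s\to0$:*

1. *their total mass is $O(s^3)$, and $s_l$ has exact order $s$ on their support;*
2. *the degree $n$ Taylor polynomial of $G^{\sigma_s^\pm}$ at $x_0$ converges to $\pm P$.*

*Proof.* Fix $e=e_i$ with $e\cdot w_0=y_j$, and let $e'$ be its reflection in the horizontal axis. Put $z'=z-j\mu$. The term of $G$ from the other group has an argument of order $1/s$ at $x_0$, so its Taylor polynomial tends to zero for any measures satisfying property 1. After absorbing the factor $\pi_j$ into $P$, it suffices to study $F(z',w)$.

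**Parametrizing the loadings.** Give linear forms in $(z',w)$ the Lorentz product
$$\langle a_1z'-b_1\cdot w,\ a_2z'-b_2\cdot w\rangle=a_1a_2-b_1\cdot b_2.$$
The forms $(z'-l\cdot w)/s_l$ with $\|l\|<1$ are exactly those with square $1$ and positive $z'$ coefficient. Let
$$u=z'-e\cdot w=u_i,\qquad v=\frac{z'-e'\cdot w}{2(1-e\cdot e')}.$$
Then $\langle u,u\rangle=\langle v,v\rangle=0$ and $\langle u,v\rangle=1/2$. Let $t$ be orthogonal to both, with $\langle t,t\rangle=-1$. In the coordinates $(u,v,t)$, the point $x_0$ is $(0,0,t_0)$, and $t_0\ne0$ because $w_0\ne0$.

For $\alpha>0$ and $\gamma\in\mathbb R$, the form
$$\lambda_{\alpha,\gamma}=\alpha u+\gamma t+(1+\gamma^2)v/\alpha$$
has square $1$. For fixed $\gamma$ and large $\alpha$, it therefore comes from a loading with $s_l\sim1/\alpha$. At $u=v=0$,
$$\partial_u^b\partial_v^c\,\bar\Phi(\lambda_{\alpha,\gamma})=\alpha^{b-c}(1+\gamma^2)^c\,\bar\Phi^{(b+c)}(\gamma t).\tag{9}$$

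**A signed solution.** Fix an integer $a$ with $3\le a\le d$. By the Vandermonde determinant, there is a finitely supported signed measure $\sigma_1$ on $(0,\infty)$ with $\int\alpha^b\,d\sigma_1=1\{b=a\}$ for all integers $|b|\le n$.

The functions $\gamma\mapsto\gamma^b\bar\Phi^{(a+b)}(\gamma t_0)$, $b\ge0$, are $\varphi(\gamma t_0)$ times polynomials of distinct degrees. So they are linearly independent. Hence there is a finitely supported signed measure $\sigma_2$ such that the functions
$$h_c(t)=\int(1+\gamma^2)^c\,\bar\Phi^{(a+2c)}(\gamma t)\,d\sigma_2(\gamma)$$
satisfy $h_0(t)=a!\,(t-t_0)^{d-a}+O(|t-t_0|^{d-a+1})$.

Let $P$ be the degree $n$ Taylor polynomial of $\iint\bar\Phi(\lambda_{\alpha,\gamma})\,d\sigma_1d\sigma_2$ at $x_0$. By (9), it is also the Taylor polynomial of
$$\sum_{c:\ a+2c\le n}\frac{u^{a+c}v^c}{(a+c)!\,c!}\,h_c(t).$$
The identity $\bar\Phi^{(b+2)}(y)=-y\bar\Phi^{(b+1)}(y)-b\bar\Phi^{(b)}(y)$ gives
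$$h_{c+1}=h_c''-th_c'-(a+2c)h_c.$$
So $h_c$ vanishes at $t_0$ to order at least $d-a-2c$, and $P$ vanishes to order $d$. Its degree $d$ part is $u^a(t-t_0)^{d-a}$ plus a multiple of $u^{a+1}$.

The common kernel of $u$ and $t$ is the direction $(1,e)$, which is not parallel to $\Pi$ because $\|p\|<1$. Thus $u$ and $t-t_0$ are coordinates on $\Pi$. As $a$ runs from $3$ to $d$, we obtain a spanning set for the degree $d$ forms on $\Pi$ divisible by $u_i^3$. The cubes of four pairwise nonproportional linear forms in two variables span all cubic forms. Using all four $e_i$, we therefore span all degree $d$ forms, and we select a basis.

**Making the measure positive.** We use the convexity argument familiar from positive quadrature rules. Let $\mathcal V$ be the finite dimensional space spanned by the functions
$$\gamma\mapsto\partial_t^{\,\ell}\big[(1+\gamma^2)^c\,\bar\Phi^{(b+c)}(\gamma t)\big]_{t=t_0},\qquad b-c\ge3,\quad b+c+\ell\le n.$$
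Here $\bar\Phi^{(b+c)}=-\varphi^{(b+c-1)}$ and $b+c-1>2c$. Integration by parts shows that the bracket has zero integral in $\gamma$ for every $t\ne0$. So every member of $\mathcal V$ has integral zero, and the only nonnegative member is $0$.

Consequently, the convex cone generated by point evaluations lies in no closed half-space of the dual of $\mathcal V$. It is therefore the whole dual. For each atom $\alpha$ of $\sigma_1$, replace the signed measure $\pm\sigma_1(\{\alpha\})\sigma_2$ by a finitely supported positive measure with the same integrals on $\mathcal V$. This gives positive measures $\sigma^\pm$ on pairs $(\alpha,\gamma)$. By (9), they reproduce every coefficient of $u^bv^c(t-t_0)^\ell$ in $\pm P$ with $b-c\ge3$.

**Rescaling.** Replace each $\alpha$ by $\alpha/s$ and multiply the masses by $s^a$. Let $\sigma_s^\pm$ be the resulting measures on loadings. Property 1 holds. By (9), the coefficient of $u^bv^c(t-t_0)^\ell$ is multiplied by $s^{a-b+c}$. If $b-c\le2$, it tends to zero. If $b-c\ge3$, it is zero unless $b-c=a$, and in that case it is unchanged. This proves property 2. ∎

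### S.3.3. A tangency that persists to order $n$

**Proposition S.5.** *For each $n\ge3$ there is a probability measure $\nu$ on $\{1/2\le\|l\|<1\}$, supported on one centered circle and finitely many other points, such that:*

1. *$D(z,w_0)<0$ for $z\ne z_0$, while $D=D_z=0$ and $D_{zz}<0$ at $x_0$;*
2. *the local maximum of $D(\cdot,w)$ near $z_0$ is $O(\|w-w_0\|^{n+1})$ in absolute value.*

*Proof.* **The equations.** Let $J$ be smooth near $x_0$, with $J_{zz}(x_0)<0$. Subtract its affine Taylor part, and let $M_J(w)$ be the local maximum in $z$ of what remains. Let $\Psi(J)$ list $J(x_0)$, $\nabla J(x_0)$, and the Taylor coefficients of $M_J$ at $w_0$ of degrees $2$ to $n$. Those of degrees $0$ and $1$ vanish automatically. The vector $\Psi(J)$ is a smooth function of the degree $n$ Taylor polynomial of $J$. We will solve $\Psi(D)=0$.

Suppose that $P$ vanishes to order $d\ge2$ at $x_0$, and let $\zeta_c(w)$ be the maximizer defining $M_{J+cP}(w)$. Then
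$$\frac{d}{dc}M_{J+cP}(w)=P(\zeta_c(w),w).\tag{10}$$
This vanishes to order $d$ at $w_0$. If $J+cP$ has the same Hessian as $D_0$ at $x_0$, the graph of $\zeta_c$ is tangent to $\Pi$. The degree $d$ part of (10) is then the degree $d$ part of $P$ restricted to $\Pi$.

**Perturbations of order at most two.** Consider smooth signed densities $\chi$ on the unit circle, compactly supported where $\nu_0$ has positive density. Suppose that $\chi$ is supported near $e_i$, where $e_i\cdot w_0=y_j$. Near $x_0$,
$$G^\chi(x)=\text{constant}\pm\pi_j\int^{\vartheta(x)}\chi,$$
where $\vartheta(x)$ is the angle of the unit vector near $e_i$ that solves $e\cdot w=z-j\mu$. The differential of $\vartheta$ at $x_0$ is a nonzero multiple of $u_i$.

If $\chi(e_i)\ne0$, the linear part of $G^\chi$ is therefore a nonzero multiple of $u_i$. If $\chi$ has a simple zero at $e_i$, there is no linear part, and the quadratic part is a nonzero multiple of $u_i^2$. Mass placed where $l\cdot w_0$ is slightly above $z_0$ adjusts only the constant. Mass placed over the reservoir has no effect, and we use it to make the total mass of $\chi$ zero.

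Any three of the $u_i$ are linearly independent, and any three of the $u_i^2$ span the quadratic forms on $\Pi$. We thus obtain $P_i=G^{\chi_i}$, $1\le i\le7$, with the following properties. The affine parts of $P_1,\dots,P_4$ form a basis of the affine functions. The functions $P_5,P_6,P_7$ have no affine part, and their quadratic parts form a basis on $\Pi$.

**Solving the limiting equations.** Let $P_8,P_9,\dots$ be the polynomials of Lemma S.4 for $d=3,\dots,n$. Define
$$\Psi_0(c)=\Psi\Big(D_0+\sum_ic_iP_i\Big).$$
This is a map between spaces of equal dimension. By Lemma S.3, the components of $\Psi_0(0)$ of degree at most two vanish. By (10), we can remove those of degrees $3,\dots,n$ in turn. This gives a zero $c^*$ of $\Psi_0$ with $c^*_1=\dots=c^*_7=0$. By (10) again, the derivative $\Psi_0'(c^*)$ is block triangular with invertible diagonal blocks.

**Restoring the noise.** For $c$ near $c^*$, the measure $\nu_0+\sum_{i\le7}c_i\chi_i$ is a probability measure. Shrink it by $s$, add
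$$\sum_{i\ge8}\big(\max(c_i,0)\,\sigma_{i,s}^++\max(-c_i,0)\,\sigma_{i,s}^-\big),$$
and divide by the total mass, which is $1+O(s^3)$. Let $D_{s,c}$ be the gap function of the result.

The maps $\Psi_s(c)=\Psi(D_{s,c})$ are continuous. By Lemma S.4 they converge to $\Psi_0$ uniformly near $c^*$. Given any small closed ball about $c^*$, the map
$$c\mapsto c-\Psi_0'(c^*)^{-1}\Psi_s(c)$$
sends that ball into itself once $s$ is small. Brouwer's theorem gives $c_s\to c^*$ with $\Psi_s(c_s)=0$. This yields property 2 and the assertions at $x_0$.

**Checking the sign.** By property 1 of Lemma S.4, the atoms contribute $O(s)$ to $G$ and its first two $z$ derivatives, uniformly in $z$. So $D_{s,c_s}(\cdot,w_0)\to D_0(\cdot,w_0)$ in $C^2(\mathbb R)$. For small $s$, it is strictly concave on a fixed neighborhood of $z_0$, where its maximum is zero. It is negative on the rest of $[0,r+\mu+1]$ by uniform convergence, and it is negative for $z<0$ because $q\le1/2$.

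Finally, for small $s$ every loading has $s_l\le1/(r+\mu+1)$. For $z\ge r+\mu+1$ this gives $G(z,w_0)\le\bar\Phi(z)$, so $D<0$ there too. Fix one such $s$. ∎

### S.3.4. Proof of Theorem 3.4

Take $\nu$ from Proposition S.5. It is the image of Lebesgue measure on $[0,1]$ under a map $\ell$ of bounded variation with values in its support. Set $L_{mi}=\ell(i/m)$ and take independent noise. The integrand of $F$ is Lipschitz in $l$ on that support, uniformly in $z$ and in bounded sets of $w$. So the error in part 3 of Condition B is $O(1/m)$, and the condition holds.

Apply Lemma S.1 to a ball about $w_0$. Condition on $W=w_m$, where $w_m$ is any sequence with $\|w_m-w_0\|\le m^{-1/(2n)}$. By Proposition S.5,
$$\max_{z\in I}D(z,w_m)=O\big(m^{-(n+1)/(2n)}\big)=o(m^{-1/2}).$$
The maximizer tends to $z_0$. Outside any fixed neighborhood of $z_0$ in $I$, the function $D(\cdot,w_m)$ is eventually below a negative constant.

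Let $\xi_m(z)=\sqrt m\,(\hat G(z)-G(z,w_m))$. This process is bounded in probability by (7). It is asymptotically equicontinuous by (F3) and Condition B. Therefore
$$\sqrt m\,\sup_{z\in I}\big(\hat G(z)-\bar\Phi(z)/q\big)=\xi_m(z_0)+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma^2).$$
The convergence is Lindeberg's CLT. We have $\sigma^2>0$ because the probabilities $\Pr(X_{mi}\ge z_0\mid W=w_m)$ stay away from $0$ and $1$.

The supremum thus takes each sign with probability tending to $1/2$. If it is positive, then $\hat z\le z_1$, and if it is negative, then $\hat z>z_1$. By Lemma S.1, these outcomes imply $V_m\ge\delta m$ and $R_m=0$ respectively, apart from events of vanishing probability. Since $w_m$ was arbitrary, the convergence is uniform.

The disc $\|w-w_0\|\le m^{-1/(2n)}$ has Gaussian measure of order $m^{-1/n}$, and it lies in $U_m(\delta)$ for large $m$. Now (1) gives the last assertion. ∎

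### S.3.5. Proof of Theorem 3.5

Apply Lemma S.2 with $\psi=(z-z_0)^j$, $g_0=g/2$ and $b_0=0$. The function $\Theta(z)=F_0(z,w_0)/G(z,w_0)$ satisfies
$$\Theta'(z_0)=\frac{g\,(\Theta(z_0)-1/2)}{G(x_0)}<0.$$

Choose $j$ smooth perturbations of $\eta$ near $y_1$, with their mass balanced on the reservoir, whose effects on $(D,D_z,\dots,\partial_z^{j-1}D)(x_0)$ form a basis of $\mathbb R^j$. After shrinking by a small $s$, these effects still form a basis, and the vector itself is $o(1)$. Solving a linear system, we restore it to zero with $o(1)$ coefficients.

For small $s$, the measure remains positive and $\Theta'(z_0)<0$. Also $\partial_z^jD(\cdot,w_0)>0$ on a fixed neighborhood of $z_0$, and $D(\cdot,w_0)<0$ to the left of that neighborhood. Hence $z_*(w_0)=z_0$, and
$$D(z,w_0)\sim c_1(z-z_0)^j\quad\text{as }z\to z_0,\qquad c_1>0.$$
This is an isolated crossing with a change of sign, so Condition 4 of KO holds. Choose the loadings as in Section S.3.4, so that Condition B holds.

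Given $W=w_0$, the change of sign and (7) imply $\hat z\to z_0$ in probability. The equation $\hat G(\hat z)=\bar\Phi(\hat z)/q$ and (F3) give
$$\sqrt m\,D(\hat z,w_0)=-\xi_m(z_0)+o_p(1)\xrightarrow{d}\sigma Z,\qquad\sigma>0.$$
We invert this relation, as one does for a sample median at a zero of the density (Knight, 1998):
$$m^{1/(2j)}(\hat z-z_0)\xrightarrow{d}(\sigma/c_1)^{1/j}\,\mathrm{sign}(Z)|Z|^{1/j}.$$
Finally, $\mathrm{FDP}_m=\Theta(\hat z)+O_p(m^{-1/2})$ and $\Theta(z_0)=\theta_P(w_0)$. The delta method and the symmetry of $Z$ complete the proof. ∎
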